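# On convergence rates of discounted economic model predictive control for periodic and quasi-periodic operation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast discounted economic model predictive control (E-MPC) without terminal conditions can approach optimal operation as the prediction horizon $N$ grows. We consider strictly dissipative, stabilizable problems with bounds of power type. For locally controllable minimal periodic orbits, we answer a question of Schwenkel, Briem, Müller and Allgöwer: a discount function guarantees an exponential rate if and only if it is constant near the start of the horizon. We then treat real-analytic problems that are optimally operated on a $d$-dimensional quasi-periodic torus with Diophantine exponent $\tau$, lying in the interior of the constraints. Here a logistic discount makes the average loss and the radius of practical stability $O(\exp(-cN^{1/(\tau+2)}))$. A single discount function achieves this for all $\tau$, up to a logarithmic factor in the exponent. For $\tau=d$, we prove a matching worst-case lower bound over a bounded family of analytic problems, valid for all non-increasing weights.

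**Keywords:** Economic model predictive control, discount functions, quasi-periodic operation, convergence rates.

## 1 Introduction

Economic model predictive control (E-MPC) without terminal conditions can be implemented without knowing the optimal operating behavior. The price is an error that depends on the prediction horizon $N$. For optimal steady states, this error vanishes as $N\to\infty$ [1], and it does so exponentially under polynomial growth and controllability bounds [2], [3]. For optimal periodic orbits, it need not vanish at all [4]. A linear discount repairs this [5], but converges slowly. Schwenkel, Briem, Müller and Allgöwer [6] proved practical stability for a large class of discount functions, and the corresponding value functions were shown to converge in [7]. In a steady-state example in [6], discounting only the second half of the horizon gave exponential convergence numerically. The authors conjectured that this discount is a good choice for periodic operation, and asked which discount functions guarantee an exponential rate. More general optimal behavior has been studied in [8], [9], but we know of no rate beyond polynomial order for quasi-periodic operation with a controllable phase. The difficulty is that such a phase can be shifted at arbitrarily small cost, so the end of the horizon keeps influencing the first input.

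In this work, we determine the rates in both situations, assuming strict dissipativity and stabilizability with bounds of power type. For locally controllable minimal periodic orbits, a discount function guarantees an exponential rate exactly if it starts with a plateau (Theorem 1). For real-analytic problems with an interior optimal torus of dimension $d$ and Diophantine exponent $\tau$, we construct discounts with error $\exp(-cN^{1/(\tau+2)})$ (Theorem 2). For $\tau=d$, no non-increasing weights improve this exponent in the worst case over a fixed bounded family of problems (Theorem 3). On the same family, the undiscounted scheme and all discounts admitted in [6] have at best polynomial worst-case rates. One explicit discount function, which uses no information about the problem, gives the exponential rate for periodic orbits and the optimal worst-case exponent for almost every frequency.

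Several of our tools come from other areas. Smooth weights are known to accelerate Birkhoff averages along a *given* Diophantine rotation [10], [11]. The upper bound in [11], which concerns one particular weight, also contains the exponent $1/(d+2)$. In our problem the trajectory is itself a minimizer of the weighted sum, and its reaction to the weights produces the lower bound. Rates for a constant, vanishing discount rate have been obtained in weak KAM theory for tori [12] and hyperbolic orbits [13]. Our upper bound applies Neishtadt's averaging scheme [14] to the Bellman recursion and uses Rüssmann's small divisor estimate [15]. The shape of the problem-independent discount is borrowed from double exponential quadrature [16].

*Outline.* The assumptions and the discounts are given in Section 2. Section 3 proves the three theorems from five lemmas, which are established in Appendix A. Section 4 gives two examples, and Section 5 concludes.

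*Notation.* We write $\mathbb T=\mathbb R/\mathbb Z$, and $[k]_p$ for $k$ modulo $p$. The Euclidean norm on $\mathbb R^n$ and $\mathbb C^n$ is $|\cdot|$, and $\|y\|_S$ is the distance from $y$ to the set $S$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the horizon, the time, or the state.

## 2 Problem setup

Consider the system $x^+=f(x,u)$ with constraints $x\in\mathbb X$, $u\in\mathbb U$ and stage cost $\ell$. A pair $(x,u)\in\mathbb X\times\mathbb U$ is feasible if $f(x,u)\in\mathbb X$. All trajectories $(x_k,u_k)$ below are feasible. For $x_0=x$, let
$$J_T(x,u)=\sum_{k=0}^{T-1}\ell(x_k,u_k),\qquad J^{\rm av}_\infty(x,u)=\limsup_{T\to\infty}\tfrac1TJ_T(x,u).$$

**Assumption 1 (Continuity and compactness).** The set $\mathbb X$ is a compact subset of $\mathbb T^{n_1}\times\mathbb R^{n-n_1}$ with $0\le n_1\le n$, the set $\mathbb U\subset\mathbb R^{n_u}$ is compact, and $f$ and $\ell$ are continuous.

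**Assumption 2 (Strict dissipativity and stabilizability).** There are a nonempty compact set $\Pi$ of feasible pairs with state projection $\Pi_{\mathbb X}$, a continuous function $\lambda:\mathbb X\to\mathbb R$, and constants $\ell^\star\in\mathbb R$, $q\ge1$, $0<c_1<c_2$, such that $\tilde\ell(x,u):=\ell(x,u)-\ell^\star+\lambda(x)-\lambda(f(x,u))$ satisfies
$$c_1\|(x,u)\|_\Pi^q\le\tilde\ell(x,u)\le c_2\|(x,u)\|_\Pi^q$$
for all feasible pairs. Moreover, for all $x\in\mathbb X$,
$$h(x):=\inf\Big\{\sum_{k=0}^\infty\tilde\ell(x_k,u_k)\ \Big|\ x_0=x\Big\}\le c_2\|x\|^q_{\Pi_{\mathbb X}}.$$

It follows that $\ell^\star$ is the optimal average cost from every initial state. We impose one of the following two assumptions on $\Pi$.

**Assumption 3 (Periodic operation).** The set $\Pi$ is a $p^\star$-periodic orbit that is minimal, i.e., its $p^\star$ states are distinct. There are $\kappa,c_3>0$ and $M_1\ge1$ such that, whenever $x,y\in\mathbb X$ lie within distance $\kappa$ of the same point of $\Pi_{\mathbb X}$, some trajectory leads from $x$ to $y$ in $M_1$ steps with $\|(x_k,u_k)\|_\Pi\le c_3\max\{\|x\|_{\Pi_{\mathbb X}},\|y\|_{\Pi_{\mathbb X}}\}$.

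**Assumption 4 (Quasi-periodic operation).** We have $q=2$, the set $\Pi$ lies in the interior of $\mathbb X\times\mathbb U$, and $f$, $\ell$, $\lambda$ are real-analytic near $\Pi$ and $\Pi_{\mathbb X}$, respectively. Near $\Pi_{\mathbb X}$ there are real-analytic coordinates $x=(\theta,z)\in\mathbb T^d\times\mathbb R^{n-d}$, $1\le d\le n$, in which
$$\Pi=\{((\theta,0),u^\star(\theta))\mid\theta\in\mathbb T^d\},\qquad f((\theta,0),u^\star(\theta))=(\theta+\omega,0),$$
with $u^\star$ real-analytic. For some $c_\omega>0$ and $\tau\ge d$,
$$\|m\cdot\omega\|_{\mathbb Z}\ge c_\omega|m|^{-\tau}\qquad\text{for all }m\in\mathbb Z^d\setminus\{0\}.\tag{1}$$

**Remark 1.** Assumptions 1–3 describe the setting of [6] with comparison functions of power type. The bound on $h$ replaces finite-time reachability and follows from it under the remaining assumptions. No smoothness is needed there, and constraints may be active on the orbit. Almost every $\omega$ satisfies (1) for every $\tau>d$. Badly approximable frequencies, such as the golden mean for $d=1$, satisfy it with $\tau=d$.

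### 2.1 Discounted economic MPC

For a horizon $N$, choose weights
$$1=w_0\ge w_1\ge\dots\ge w_N=0.\tag{2}$$
At the state $x$, the controller minimizes $\sum_{k=0}^{N-1}w_k\ell(x_k,u_k)$ over trajectories with $x_0=x$. It applies the first input $\mu_N(x)$ of any minimizer. We write $p_k=w_k-w_{k+1}$, and $r_k=p_k/w_k$ if $w_k>0$.

A *discount function* is an absolutely continuous, non-increasing function $\beta:[0,1]\to[0,1]$ with $\beta(0)=1$ and $\beta(1)=0$. It defines the weights $w_k=\beta(k/N)$. It has a *plateau* if $\beta=1$ on $[0,\xi_0]$ for some $\xi_0>0$.

**Example 1 (Discounts).** All discounts admitted in [6] are discount functions in this sense. They also satisfy $\limsup_{\xi\to1}\beta'(\xi)<0$, and hence $\beta(\xi)\ge c(1-\xi)$. Among them, $\beta^{\text{half-lin}}(\xi)=\min\{1,2-2\xi\}$ has a plateau, while $1-\xi$ and $1-\xi^2$ do not. We introduce the discount function
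$$\beta^\star(\xi)=\frac1{1+\exp(-\sinh(\cot2\pi\xi))}\qquad\text{for }\tfrac12<\xi<1,$$
with $\beta^\star=1$ on $[0,\frac12]$ and $\beta^\star(1)=0$. We also use the *logistic weights*
$$w^{\log}_k=\frac1{1+\exp\big(N^{1/(\tau+2)}(8k/N-6)\big)}\qquad\text{for }\tfrac N2<k<N,$$
with $w_k^{\log}=1$ for $k\le N/2$ and $w^{\log}_N=0$.

**Definition 1 (Accuracy).** A choice of weights for each $N$ has *accuracy* $\varepsilon(N)$ if there are $C$, $N_0$ and $\bar\rho\in(0,1)$ such that, for $N\ge N_0$, every closed-loop trajectory $(x(t),u(t))$ satisfies, for all $t$ and $T$,
$$\|(x(t),u(t))\|_\Pi^q\le C\bar\rho^{\,t}\|x(0)\|^q_{\Pi_{\mathbb X}}+C\varepsilon(N),\qquad J_T(x(0),\mu_N)\le T\ell^\star+C+CT\varepsilon(N).$$

In that case $\Pi$ is practically exponentially stable and $J_\infty^{\rm av}(x,\mu_N)\le\ell^\star+C\varepsilon(N)$.

## 3 Main results

Both upper bounds rest on the same reduction. Abbreviate $\tilde\ell_k=\tilde\ell(x_k,u_k)$, and let $\gamma=c_2/c_1$, $\rho=1-1/\gamma$ and $\bar h=\sup h$. By compactness, the infimum defining $h$ is attained; we call its minimizers *$h$-optimal*. The suboptimality of an input is measured by
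$$\Delta(x,u):=\tilde\ell(x,u)+h(f(x,u))-h(x)\ge0.$$
Summation by parts shows that the MPC cost equals $\sum_{k<N}[w_k\tilde\ell_k+p_k\lambda(x_{k+1})]$, up to a term independent of the inputs. If $w_M=1$, the controller therefore minimizes $\sum_{k<M}\tilde\ell_k+G(x_M)$, where
$$G(y):=\min\Big\{\sum_{k=M}^{N-1}\big[w_k\tilde\ell_k+p_k\lambda(x_{k+1})\big]\ \Big|\ x_M=y\Big\}.\tag{3}$$
The discounted part of the horizon thus acts as a terminal cost. We will show that, for some $B\in\mathbb R$, $\sigma>0$ and a small $\eta$,
$$G\ge B-\eta\ \text{ on }\mathbb X,\qquad G\le B+h+\eta\ \text{ on }\{h\le\sigma\}.\tag{4}$$

**Lemma 1 (From the tail to the closed loop).** *Let Assumptions 1 and 2 hold.*

*(a) If $M\ge1$, $w_M=1$, $\rho^M\bar h\le\sigma$ and (4) holds, then every MPC minimizer from any $x\in\mathbb X$ satisfies*
$$\sum_{k<M}\tilde\ell_k\le h(x)+2\eta,\qquad\Delta(x,\mu_N(x))\le2\eta+\rho^{M-1}\bar h.$$

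*(b) If $\Delta(x,\mu_N(x))\le h(x)/(2\gamma)+C\varepsilon(N)$ for all $x$ and all large $N$, then the weights have accuracy $\varepsilon(N)$.*

### 3.1 Periodic operation

**Theorem 1 (Exponential rate).** *Let $\beta$ be a discount function.*

*(i) If $\beta$ has a plateau, then for every problem satisfying Assumptions 1–3 there is $c>0$ such that $\beta$ has accuracy $e^{-cN}$.*

*(ii) For every period $p^\star$ there is a problem satisfying Assumptions 1–3 on which every $\beta$ without a plateau gives $\frac1N\log(J^{\rm av}_\infty(x,\mu_N)-\ell^\star)\to0$ for all $x$.*

*Proof.* Part (ii) is shown in Example 2. For (i), let $M=\lfloor\xi_0N\rfloor$. We start from a qualitative statement, which is a variant of the averaging lemma in [6].

**Lemma 2 (Tail for a periodic orbit).** *Under the assumptions of (i), condition (4) holds for every $\sigma>0$ with $\eta=\eta(N)\to0$.*

The rest is an exponential turnpike argument on the plateau (cf. [3]). Since the orbit is minimal and $f$ is continuous, we can fix $\sigma>0$ such that every trajectory with $\tilde\ell_k\le2\sigma$ for all $k<M$ *follows the orbit*. By this we mean that $\|x_k\|_{\Pi_{\mathbb X}}\le\kappa$ for $k<M$, and that the nearest orbit point is unique and advances by one position per step. Taking $x=y\in\Pi_{\mathbb X}$ in Assumption 3 shows that $p^\star$ divides $M_1$.

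Let $N$ be large. If $h(x)>\sigma$, then Lemmas 1(a) and 2 give $\Delta(x,\mu_N(x))\le h(x)/(2\gamma)$. Now let $h(x)\le\sigma$. Then the MPC minimizer has $\sum_{k<M}\tilde\ell_k\le2\sigma$ and follows the orbit.

For $i+2M_1\le j<M$, we can steer from $x_i$ onto the orbit in $M_1$ steps, move along it, and steer to $x_j$ in the last $M_1$ steps. The phases agree because $p^\star$ divides $M_1$. Optimality gives
$$\sum_{k=i}^{j-1}\tilde\ell_k\le C\big(\|x_i\|^q_{\Pi_{\mathbb X}}+\|x_j\|^q_{\Pi_{\mathbb X}}\big)\le C(\tilde\ell_i+\tilde\ell_j).$$
Let $l=\lfloor(M-1)/2\rfloor$ and $S_i=\sum_{|k-l|\le i}\tilde\ell_k$. For $M_1\le i\le l$ we obtain $S_{i-1}\le C(S_i-S_{i-1})$, that is, $S_{i-1}\le\frac C{C+1}S_i$. Since $S_l\le2\sigma$, this yields $\tilde\ell_l\le Ce^{-cN}$.

An $h$-optimal trajectory $(y_k)$ from $x$ follows the orbit with the same phase, and $h(y_k)\le\rho^k\sigma$ by (7) below. Use it up to time $l-M_1$ and then steer to $x_l$. Optimality gives
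$$\sum_{k<l}\tilde\ell_k\le h(x)+C\big(h(y_{l-M_1})+\tilde\ell_l\big).$$
With $h(x_l)\le\gamma\tilde\ell_l$, we conclude
$$\Delta(x,\mu_N(x))\le\sum_{k<l}\Delta(x_k,u_k)=\sum_{k<l}\tilde\ell_k+h(x_l)-h(x)\le Ce^{-cN}.$$
Lemma 1(b) completes the proof. ∎

### 3.2 Quasi-periodic operation

On a periodic orbit it was enough that $\eta\to0$, because changing the phase has a fixed positive cost. On a torus, we have to make $\eta$ itself very small.

**Theorem 2 (Stretched exponential rate).** *Let Assumptions 1, 2 and 4 hold. Then there is $c>0$ such that the logistic weights and the discount function $\beta^\star$ have the accuracies*
$$\exp\big(-cN^{1/(\tau+2)}\big)\qquad\text{and}\qquad\exp\big(-c(N/\log^2N)^{1/(\tau+2)}\big),\tag{5}$$
*respectively.*

*Proof.* The main work is contained in the following lemma.

**Lemma 3 (Tail for a torus).** *Under Assumptions 1, 2 and 4, there are $\sigma,R_0,c,C>0$ with the following property. Let $K\ge0$, $R\ge R_0$, $M\le k_0<k_1<N$ and $w_M=1$. Let $\Lambda$ be holomorphic on the complex $2R$-neighborhood of $[k_0,k_1]$ and real at real points, with*
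$$|\Lambda'|\le\tfrac1{2R},\qquad\Lambda(k_0)\le-K,\qquad\Lambda(k_1)\ge K.$$
*If $w_k=1/(1+e^{\Lambda(k)})$ for $k_0\le k\le k_1$, then (4) holds for some $B$ with*
$$\eta=C\big(e^{-K}+N\exp(-cR^{1/(\tau+1)})\big).$$

Let $M=\lfloor N/2\rfloor$ and let $N$ be large. For the logistic weights, Lemma 3 applies with $K=N^{1/(\tau+2)}$, $\Lambda(t)=K(8t/N-6)$, $k_0=M+1$, $k_1=N-1$ and $R=K^{\tau+1}/16$.

For $\beta^\star$, take $K=(N/\log^2N)^{1/(\tau+2)}$ and $\Lambda(t)=-\sinh(\cot(2\pi t/N))$. Let $I\subset(N/2,N)$ be the interval on which $|\Lambda|\le K$. On $I$ we have $|\cot(2\pi t/N)|\le\log(3K)$, and thus $|\sin(2\pi t/N)|^{-2}\le C\log^2K$. The latter bound persists on the complex $N/K$-neighborhood of $I$, since the sine changes there by $O(1/K)$. Hence the cotangent changes there by at most $1$, and
$$|\Lambda'|\le CK\log^2(N)/N=CK^{-(\tau+1)}.$$
Lemma 3 applies with $k_0=\lfloor\min I\rfloor$, $k_1=\lceil\max I\rceil$ and $R=cK^{\tau+1}$, because $2R+1\le N/K$.

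In both cases $\eta\le Ce^{-cK}$. Lemma 1(a) gives $\Delta(x,\mu_N(x))\le Ce^{-cK}$ on all of $\mathbb X$, and Lemma 1(b) gives the claim. ∎

### 3.3 Optimality of the exponent

Fix $\omega$ satisfying (1). Let $\mathcal F_\omega$ be the family of problems with state $(\theta,z)\in\mathbb T^d\times[-2,2]$, input $(u,v)\in[-2,2]^d\times[-2,2]$, and
$$\theta^+=\theta+\omega+u+av,\qquad z^+=v,\qquad\ell=\tfrac12|u|^2+\tfrac12v^2+z+g(\theta)-z^+-g(\theta^+).\tag{6}$$
The parameters are a vector $a\in\mathbb R^d$ with $|a|\le1$ and a real trigonometric polynomial $g$ with $|g|\le1$ on $\{|\operatorname{Im}\theta|\le1\}$. With $\ell^\star=0$ and $\lambda=z^2/4-z-g(\theta)$, we have
$$\tilde\ell=\tfrac12|u|^2+\tfrac14v^2+\tfrac14z^2,\qquad h=\tfrac14z^2,\qquad\Delta=\tfrac12|u|^2+\tfrac12v^2.$$
So Assumptions 1, 2 and 4 hold. Let $\mathcal E_N(w)$ be the supremum of $J_\infty^{\rm av}(x,\mu_N)-\ell^\star$ over all problems in $\mathcal F_\omega$ and all closed-loop trajectories for the weights $w$.

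**Theorem 3 (Worst-case rates).** *Let $\omega$ satisfy (1). The following holds for all large $N$.*

*(i) The losses $\mathcal E_N(w^{\log})$ and $\mathcal E_N(\beta^\star)$ are bounded by the respective expressions in (5), for some $c>0$.*

*(ii) There is $C$ such that all weights (2) satisfy $\mathcal E_N(w)\ge\exp\big(-CN^{\frac\tau{d(\tau+2)}}\big)$.*

*(iii) For each fixed $b>0$ there is $C$ such that $\mathcal E_N(w)\ge N^{-C}$ whenever all positive weights are at least $N^{-b}$. This covers the undiscounted scheme and every discount admitted in [6].*

*Proof.* The functions $\tilde\ell$, $h$, $\Delta$ and the $h$-optimal dynamics $(\theta,z)\mapsto(\theta+\omega,0)$ are the same for all members of $\mathcal F_\omega$. Apart from these, the constants in Lemmas 1 and 3 depend only on bounds for $\lambda$ and for the derivatives of $f$, on $\mathbb X\times\mathbb U$ and on a fixed complex neighborhood of $\Pi$. These bounds are uniform over $\mathcal F_\omega$, so the proof of Theorem 2 gives (i).

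For the lower bounds, let $m\in\mathbb Z^d\setminus\{0\}$, $L=|m|$ and $\nu=\|m\cdot\omega\|_{\mathbb Z}$. Let $s_k=r_0+\dots+r_k$ and
$$Z(\alpha)=\sum_{k:\,w_k>0}p_k\exp\big(2\pi\mathrm i\,((k+1)\,m\cdot\omega+\alpha Ls_k)\big),\qquad\bar Z=\max_{\alpha\in[-1,1]}|Z(\alpha)|\le1.$$
The next two lemmas show that $\bar Z$ causes a loss and that no weights can make it very small.

**Lemma 4 (Loss caused by one harmonic).** *If $\nu\le1/6$, then $\mathcal E_N(w)\ge e^{-4\pi L}(\nu\bar Z)^4/(32\pi LN)^2$.*

**Lemma 5 (Unavoidable resonance).** *Let $A=48e^7$ and $L\ge2A$. If $N\nu\le L^2/(24A)$, or if all positive weights are at least $e^{-L}$, then $\bar Z\ge e^{-2L}/(8L)$.*

Whenever both lemmas apply, (1) gives $\mathcal E_N(w)\ge N^{-2}e^{-CL}$.

For (ii), let $Y=\lceil C'N^{\tau/(d(\tau+2))}\rceil$. By Dirichlet's approximation theorem, there is $m\neq0$ with $L\le\sqrt d\,Y$ and $\nu\le Y^{-d}$. By (1), $L\ge(c_\omega Y^d)^{1/\tau}$. Therefore
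$$N\nu/L^2\le c_\omega^{-2/\tau}NY^{-d(\tau+2)/\tau}\le1/(24A)$$
if $C'$ is large. Both lemmas then apply for large $N$.

For (iii), let $l=\lceil b\log N\rceil$. By Dirichlet's theorem, one of the vectors $m=(jl,0,\dots,0)$ with $1\le j\le6$ has $\nu\le1/6$. For large $N$, both lemmas apply with $L\le6l$. ∎

**Corollary 1 (Optimal exponent).** *If (1) holds with $\tau=d$, then for all large $N$*
$$\exp\big(-CN^{1/(d+2)}\big)\le\inf_w\mathcal E_N(w)\le\exp\big(-cN^{1/(d+2)}\big),$$
*where the infimum is over all weights (2). For almost every $\omega$,*
$$\lim_{N\to\infty}\frac{\log\log(1/\inf_w\mathcal E_N(w))}{\log N}=\lim_{N\to\infty}\frac{\log\log(1/\mathcal E_N(\beta^\star))}{\log N}=\frac1{d+2}.$$

*Proof.* Apply Theorem 3(i) and (ii) with $\tau=d$ for the first claim, and let $\tau\downarrow d$ for the second. ∎

**Remark 2.** The exponent has a simple interpretation. A discount rate $r_k$ shifts the frequency of the planned motion by an amount of order $r_k$. For an error $e^{-L}$, the plan must avoid resonances of order $L$, which restricts $r_k$ to order $L^{-(\tau+1)}$. Lowering the weight to $e^{-L}$ at this rate takes about $L^{\tau+2}$ steps.

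**Remark 3.** The lower bounds concern the worst case. The family $\mathcal F_\omega$ is fixed, but the member that realizes the loss depends on $N$ and on the weights.

## 4 Examples

The first example proves Theorem 1(ii). The second shows that Assumption 4 arises from an ordinary economic cost.

**Example 2 (A plateau is necessary).** Let the state be $(j,z)\in\{0,\dots,p^\star-1\}\times[-2,2]$, let $u\in[-1,1]$, and
$$j^+=[j+1]_{p^\star},\qquad z^+=z/2+u,\qquad\ell=u^2/2+z-z^+.$$
All inputs are feasible. With $\ell^\star=0$ and $\lambda=z^2/4-z$, the rotated cost $u^2/4-zu/4+3z^2/16$ is positive definite. The input $u=0$ gives $h\le z^2/4$. Assumptions 1–3 hold for the orbit $z=u=0$ with $q=2$, $\kappa=1/2$ and $M_1=p^\star$.

The MPC cost equals $z_0+\sum_k(w_ku_k^2/2-p_kz_{k+1})$ and is separable in the inputs. Hence $\mu_N\equiv\sum_kp_k2^{-k}$ and $J_\infty^{\rm av}=\mu_N^2/2$. For every $\xi\in(0,1)$,
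$$1\ge\mu_N\ge2^{-\lceil\xi N\rceil}(1-\beta(\xi)).$$
Without a plateau, $\beta(\xi)<1$ for arbitrarily small $\xi$. Thus $\frac1N\log J^{\rm av}_\infty\to0$.

**Example 3 (A carrier on a circular track).** Let $x^+=x+u$ with $x\in\mathbb T$, $u\in[0,1]$, and $\ell=u^2/2-bu+\epsilon g(x)$. Here $b$ is the revenue per distance and $g$ is a real-analytic position cost. Let $\omega\in(0,1)$ satisfy (1). By the invariant curve theorem [17], for small $|\epsilon|$ there is a real-analytic lift $X$ of a circle diffeomorphism, $C^1$-close to the identity, with
$$X(\theta+\omega)-2X(\theta)+X(\theta-\omega)=\epsilon g'(X(\theta)).$$
Define the periodic function $y$ by $y(X(\theta))=X(\theta)-X(\theta-\omega)$. Consider the revenue $b=\int_0^1y$ and let $\lambda'=y-b$. Then
$$\partial_u\tilde\ell=u-y(x+u),\qquad\partial_x\tilde\ell=\epsilon g'(x)+y(x)-y(x+u).$$
Both derivatives vanish on $\Pi=\{(X(\theta),X(\theta+\omega)-X(\theta))\}$, so $\tilde\ell=0$ on $\Pi$ for a suitable $\ell^\star$. For small $|\epsilon|$, we have $\partial_u^2\tilde\ell\in[\frac12,2]$. Thus Assumptions 1, 2 and 4 hold with $n=d=1$ and $h=0$. For the golden mean, $\beta^\star$ has accuracy $\exp(-c(N/\log^2N)^{1/3})$, although the controller uses none of $\omega$, $X$, $\lambda$ and $\ell^\star$.

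## 5 Conclusion and outlook

Under our assumptions, the rate for periodic operation is decided by the start of the discount: it is guaranteed to be exponential exactly if there is a plateau. This supports the recommendation of $\beta^{\text{half-lin}}$ in [6]. For analytic quasi-periodic operation, the end of the discount matters as well, and the condition $\limsup_{\xi\to1}\beta'(\xi)<0$ limits the worst-case rate to polynomial order. The discount $\beta^\star$ serves both cases. For almost every frequency, its worst-case exponent $1/(d+2)$ cannot be improved by any non-increasing weights. All these results are asymptotic and do not rank discounts at short horizons. It remains open whether the lower bound is attained by a single problem, and what the best rates are for finitely smooth data.

## A Proof of Lemmas 1–5

Let $\mathcal TV(x)=\inf_u\{\tilde\ell(x,u)+V(f(x,u))\}$ and $h_i=\mathcal T^i0$. We have $\mathcal Th=h$, and Assumption 2 gives $c_1\|x\|_{\Pi_{\mathbb X}}^q\le h(x)\le\gamma\tilde\ell(x,u)$ for all feasible pairs. Consequently,
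$$h(x_k)\le\rho^kh(x_0)\ \text{ on $h$-optimal trajectories},\qquad(1-\rho^i)h\le h_i\le h.\tag{7}$$
The lower bound on $h_i$ follows by induction, as in [18], from
$$\tilde\ell+(1-\rho^i)\,h\circ f\ge(1-\rho^i)h+\rho^i\tilde\ell\ge(1-\rho^{i+1})h.$$

### A.1 Proof of Lemmas 1 and 2

*Proof of Lemma 1.* (a) An $h$-optimal trajectory $(y_k)$ from $x$ has $h(y_M)\le\sigma$. Used as a candidate, it gives
$$\sum_{k<M}\tilde\ell_k+B-\eta\le h(x)-h(y_M)+G(y_M)\le h(x)+B+\eta.$$
The second claim follows from $\sum_{k<M}\tilde\ell_k\ge\tilde\ell_0+h_{M-1}(x_1)$ and (7).

(b) In closed loop, $h(x^+)=h(x)-\tilde\ell+\Delta\le\bar\rho h(x)+C\varepsilon(N)$ with $\bar\rho=1-1/(2\gamma)$. Also $\tilde\ell\le h(x)+\Delta\le2h(x)+C\varepsilon(N)$. Hence
$$\tilde\ell(x(t),u(t))\le2\bar\rho^{\,t}h(x(0))+C\varepsilon(N).$$
Assumption 2 and the boundedness of $\lambda$ give both inequalities of Definition 1. ∎

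*Proof of Lemma 2.* Let $B$ be the mean of $\lambda$ over the orbit. By minimality, there is a continuous function $\chi$ on $\mathbb X$ such that
$$D(x,u):=\lambda(f(x,u))-B-\chi(f(x,u))+\chi(x)$$
vanishes on $\Pi$. For $\epsilon\in(0,1)$, compactness gives $|D|\le\epsilon+C_\epsilon\tilde\ell$.

Extend $\beta'$ and $p_k$ by zero. Since $p_k=-\int_{k/N}^{(k+1)/N}\beta'$, we have $\max_kp_k\to0$ and
$$\sum_k|p_k-p_{k-1}|\le\|\beta'-\beta'(\cdot-1/N)\|_{L^1(\mathbb R)}\to0.$$
Therefore $\sum_kp_k(\chi(x_{k+1})-\chi(x_k))\to0$ uniformly over trajectories.

For large $N$, we have $C_\epsilon p_k\le\epsilon w_k$ whenever $w_k\ge\epsilon$. The remaining $p_k$ sum to at most $\epsilon$. As $\sum_{k\ge M}p_k=1$, every trajectory satisfies
$$\Big|\sum_{k=M}^{N-1}p_k\lambda(x_{k+1})-B\Big|\le C\epsilon+\epsilon\sum_{k=M}^{N-1}w_k\tilde\ell_k.$$
This gives $G\ge B-C\epsilon$. Inserting an $h$-optimal trajectory gives $G\le B+h+C\epsilon$. ∎

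### A.2 Proof of Lemma 3

Assumptions 1, 2 and 4 are in force, and we work in the coordinates $x=(\theta,z)$. We first analyze one perturbed Bellman step (Lemma 6) and deduce that $h$ is analytic near the torus (Lemma 7). We then solve the linearized Bellman equation (Lemma 8) and construct an approximate solution of the discounted recursion (Lemma 9).

Call $V:\mathbb X\to\mathbb R$ *regular* if $0\le V\le h$ and $V$ is real-analytic near $\Pi_{\mathbb X}$. Until the end of the proof of Lemma 7, the named constants do not depend on $V$. Neighborhoods, $\delta_V$ and $O$-terms may depend on it.

Let $V$ be regular and let $x$ be near the torus. The input $u^\star(\theta)$ gives $\tilde\ell+V\circ f\le C|z|^2$, so only inputs with $|u-u^\star(\theta)|\le C|z|$ compete in $\mathcal TV(x)$. Since $V\circ f$ is non-negative and vanishes on $\Pi$,
$$\partial_u^2(\tilde\ell+V\circ f)\succeq\partial_u^2\tilde\ell\succeq cI\qquad\text{on }\Pi.\tag{8}$$
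By the implicit function theorem, the minimizer $u_V(x)$ is unique and analytic near the torus. Hence $\mathcal TV$ is regular, and so is every $h_i$. Put $F_V(x)=f(x,u_V(x))$. All these functions extend holomorphically to a complex neighborhood of the torus.

**Lemma 6 (One Bellman step).** *There are $\epsilon_0,C_0>0$ and, for each regular $V$, a complex neighborhood of $\Pi_{\mathbb X}$ and $\delta_V>0$ with the following property. Let $x$ be in this neighborhood, $0<\delta\le\delta_V$ and $\epsilon\le\epsilon_0$. Let $\psi$ be holomorphic with $|\nabla\psi|\le\epsilon\delta$ on the ball $\mathcal B$ of radius $\delta$ around $F_V(x)$.*

*Then $u\mapsto\tilde\ell(x,u)+(V+\psi)(f(x,u))$ has a unique critical point within distance $c\delta$ of $u_V(x)$, and it lies within distance $C_0\epsilon\delta$. Write the critical value as $\mathcal TV(x)+\psi(F_V(x))+Q_V\psi(x)$. Then $Q_V0=0$, and any two such functions satisfy*
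$$|Q_V\psi(x)-Q_V\psi'(x)|\le C_0\epsilon\sup_{\mathcal B}|\psi-\psi'|.\tag{9}$$
*The critical point is holomorphic in $x$ and in holomorphic parameters of $\psi$, and it is real for real data.*

*Proof.* For $|u-u_V(x)|\le c\delta$, the point $f(x,u)$ lies within $\delta/2$ of $F_V(x)$. There $\psi\circ f$ has $u$-gradient at most $C\epsilon\delta$ and, by Cauchy's estimate, $u$-Hessian at most $C\epsilon$. Let $A_0$ be the Hessian (8) at the angle $\operatorname{Re}\theta$. If the neighborhood, $\delta_V$ and $\epsilon_0$ are small, then
$$u\mapsto u-A_0^{-1}\nabla_u\big(\tilde\ell+(V+\psi)\circ f\big)$$
has Lipschitz constant $\frac12$ on this ball and moves its center by at most $C\epsilon\delta$. This gives existence, uniqueness and the distance bound. Holomorphy follows from the implicit function theorem, and reality from uniqueness.

Along $\psi'+s(\psi-\psi')$, $s\in[0,1]$, the critical value has derivative $(\psi-\psi')(f(x,u_s))$, where $u_s$ is the critical point. By Cauchy's estimate, this differs from $(\psi-\psi')(F_V(x))$ by at most $C\epsilon\sup_{\mathcal B}|\psi-\psi'|$. Integration over $s$ gives (9). ∎

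By uniqueness, $Q_V\psi(x)$ does not depend on which admissible $\delta$ and $\epsilon$ are used.

Next we construct invariant complex domains. Fix $\rho_1\in(\sqrt\rho,1)$ and $i_0$ with $\rho/(1-\rho^{i_0})<\rho_1^2$. Let $V$ be regular with $V\ge(1-\rho^{i_0})h$. Then $V=z^\top P(\theta)z+O(|z|^3)$ with $cI\preceq P\preceq CI$ for real $\theta$. At real points near the torus,
$$V(F_Vx)=\mathcal TV(x)-\tilde\ell(x,u_V(x))\le\rho h(x)\le\frac{\rho}{1-\rho^{i_0}}V(x),\qquad|\theta(F_Vx)-\theta-\omega|\le C|z|,$$
where $\theta(\cdot)$ denotes the angular component. These inequalities bound the real matrices $\partial_zF_V$ on the torus. Moreover, $F_V(\theta,0)=(\theta+\omega,0)$ also for complex $\theta$. Define
$$\zeta(x)=C_1|P(\operatorname{Re}\theta)^{1/2}z|,\qquad\Gamma(x)=|\operatorname{Im}\theta|_\infty+\zeta(x),\qquad D_s=\{\Gamma<s\}.$$
For a large constant $C_1$ and small $s$, continuity of $\partial_zF_V$ gives, on $D_s$,
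$$\zeta(F_Vx)\le\rho_1\zeta(x),\qquad|\theta(F_Vx)-\theta-\omega|\le\tfrac{1-\rho_1}2\zeta(x),\qquad\Gamma(F_Vx)\le\Gamma(x)-\tfrac{1-\rho_1}2\zeta(x).\tag{10}$$
The third inequality follows from the first two. Near the torus, $\zeta$ and $\Gamma$ have a Lipschitz constant $C_2$ independent of $V$, since the dependence of $P$ on $\theta$ contributes only $O(|z|)$. If $n=d$, then $\zeta=0$ and $D_s$ is a strip.

**Lemma 7 (Analytic value function).** *The function $h$ is real-analytic near $\Pi_{\mathbb X}$.*

*Proof.* If $n=d$, then $h=0$ there. Otherwise let $V=h_i$ with $i\ge i_0$. Consider the Banach space of holomorphic functions on $D_s$ that are real at real points and have finite norm $\|\psi\|=\sup|\psi|/\zeta^2$. We look for a fixed point of
$$\Psi(\psi)=\mathcal TV-V+\psi\circ F_V+Q_V\psi.$$

For $x\in D_s$ with $z\ne0$, put $\delta=\epsilon_1\zeta(x)$, where $\epsilon_1=(1-\rho_1)/(4C_2)$. By (10), the ball of radius $2\delta$ around $F_Vx$ lies in $D_s$, and $\zeta\le\frac{1+\rho_1}2\zeta(x)$ on it. If $\|\psi\|\le\epsilon_2$, Cauchy's estimate gives $|\nabla\psi|\le\epsilon\delta$ on the ball of radius $\delta$, with $\epsilon=\epsilon_2/\epsilon_1^2$.

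Fix $\epsilon_2<1/(2C_1^2)$ such that $\epsilon\le\epsilon_0$ and $\rho_1^2+C_0\epsilon\le\rho_1$. For small $s$, Lemma 6 defines $\Psi(\psi)$ for $z\neq0$. This function is $O(\zeta^2)$, so it extends holomorphically across $z=0$. By (9) and (10), $\Psi$ has Lipschitz constant $\rho_1$ on $\{\|\psi\|\le\epsilon_2\}$.

By (7), the quadratic part of $\Psi(0)=h_{i+1}-h_i$ is bounded by $C\rho^i|z|^2$ for real $\theta$. Choosing first $i$ large and then $s$ small gives $\|\Psi(0)\|\le(1-\rho_1)\epsilon_2$. Hence $\Psi$ has a fixed point with $\|\psi\|\le\epsilon_2$.

The analytic function $\hat h=V+\psi$ vanishes on the torus. It is non-negative at nearby real points, by the choice of $\epsilon_2$. As in (8), $\tilde\ell+\hat h\circ f$ is strictly convex in $u$ near $\Pi$. Thus $\hat h\le\tilde\ell+\hat h\circ f$ near $\Pi$, with equality at the critical input, which is $u^\star(\theta)$ if $z=0$.

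Applying the critical input contracts $\zeta$ by the factor $\frac{1+\rho_1}2$, and summation gives $h\le\hat h$ near the torus. Conversely, an $h$-optimal trajectory starting close enough to the torus stays near $\Pi$ and converges to it. Summation along it gives $\hat h\le h$. ∎

From now on $V=h$. We write $F=F_h$, $Q=Q_h$ and $H=h-\lambda$. Fix $s_0\in(0,1)$ such that Lemma 6, (10) and the Lipschitz bounds apply on $D_{2s_0}$, and $H$ is holomorphic and bounded there. Let $\langle\psi\rangle=\int_{\mathbb T^d}\psi(\theta,0)\,d\theta$.

**Lemma 8 (Linearized equation).** *There is a linear operator $\mathcal S$, independent of the domain and preserving reality, such that for $0<\delta<s\le s_0$ and every bounded holomorphic $\psi$ on $D_s$, the function $\mathcal S\psi$ is holomorphic and*
$$\mathcal S\psi-(\mathcal S\psi)\circ F=\psi-\langle\psi\rangle,\qquad\sup_{D_{s-\delta}}|\mathcal S\psi|\le C\delta^{-\tau}\sup_{D_s}|\psi|.$$

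*Proof.* Let $\sup|\psi|=1$, let $\hat\psi_m$ be the Fourier coefficients of $\psi(\cdot,0)$, and put
$$\varphi(\theta)=\sum_{m\ne0}\frac{\hat\psi_m\,e^{2\pi\mathrm im\cdot\theta}}{1-e^{2\pi\mathrm im\cdot\omega}}.$$
We bound $\varphi$ by Rüssmann's argument [15]. Parseval's identity gives $\sum_m|\hat\psi_m|^2e^{4\pi|m|_1s}\le2^d$. By (1), the points $m\cdot\omega\in\mathbb T$ with $|m|_1\le l$ are $cl^{-\tau}$-separated. Hence
$$\sum_{0<|m|_1\le l}|1-e^{2\pi\mathrm im\cdot\omega}|^{-2}\le Cl^{2\tau}.$$
The Cauchy–Schwarz inequality and summation over dyadic $l$ give $|\varphi|\le C\delta^{-\tau}$ for $|\operatorname{Im}\theta|_\infty<s-\delta$.

Regard $\varphi$ as a function of $x$. Then $\psi_1=\psi-\langle\psi\rangle-\varphi+\varphi\circ F$ is bounded by $C\delta^{-\tau}$ on $D_{s-\delta}$ and vanishes at $z=0$. Let $x\in D_{s-\delta}$ and $(\theta_k,z_k)=F^kx$. By (10),
$$\zeta(F^kx)\le\rho_1^k\zeta(x),\qquad|\operatorname{Im}\theta_k|_\infty\le|\operatorname{Im}\theta_0|_\infty+\zeta(x)/2.$$
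The fiber of $D_{s-\delta}$ over $\theta_k$ is therefore a $\zeta$-ball of radius at least $\zeta(x)/2$. The Schwarz lemma gives $|\psi_1(F^kx)|\le2\rho_1^k\sup|\psi_1|$. So $\mathcal S\psi=\varphi+\sum_{k\ge0}\psi_1\circ F^k$ has the required properties. ∎

**Lemma 9 (Approximate discounted recursion).** *Let $R$ be large. Let $r(t)$ be holomorphic on the $R$-neighborhood of $[k_0,k_1]$ and real at real points, with $|r|\le1/R$. Then for $k_0\le k\le k_1$ there are $b_k\in\mathbb R$ and holomorphic functions $\phi_k$ on $D_{s_0/4}$, real at real points, with*
$$|\phi_k|+|b_k|\le C\sup_{|t-k|<R}|r(t)|.$$
*For $k_0\le k<k_1$, the functions $\psi_k=(1-r(k))\phi_{k+1}-r(k)H$ satisfy, on $D_{s_0/8}$,*
$$|\psi_k\circ F+Q\psi_k-\phi_k-b_k|\le\eta_R:=C\exp(-cR^{1/(\tau+1)}).\tag{11}$$

*Proof.* For a function $\phi(t,x)$, put $\psi(t,\cdot)=(1-r(t))\phi(t+1,\cdot)-r(t)H$ and
$$E(\phi)=(\psi-\phi)\circ F+Q\psi,$$
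where $F$ and $Q$ act in the variable $x$. Define $\phi^0=0$, $\phi^{i+1}=\mathcal SE(\phi^i)$ and $b^{i+1}=\langle E(\phi^i)\rangle$. By Lemma 8, the residual of the $i$-th iterate is
$$\psi^i\circ F+Q\psi^i-\phi^i-b^i=E(\phi^i)-E(\phi^{i-1}).\tag{12}$$

Fix $k$ and let $\bar r=\sup_{|t-k|<R}|r(t)|$. For $0<a\le1$, let $\|\cdot\|_a$ be the supremum norm on $\Omega_a=\{|t-k|<aR\}\times D_{as_0}$. Lemma 6 gives $\|E(0)\|_{11/12}\le C\bar r$. Lemma 8 and Cauchy's estimate then give
$$\|\phi^1\|_{3/4}+\|\nabla_x\phi^1\|_{3/4}\le C_3\bar r.$$

Suppose that $\phi,\phi'$ are bounded and holomorphic on $\Omega_a$, with $x$-gradients at most $(C_3+1)/R$. Let $3\delta<a$ and let $\delta R$ exceed a large constant. For $(t,x)\in\Omega_{a-\delta}$, a ball of radius $c\delta$ around $Fx$ lies in $D_{as_0}$. Hence Lemma 6 applies with $\epsilon=C/(\delta R)$. By Cauchy's estimate in $t$, the difference $\phi-\phi'$ changes by at most $2\|\phi-\phi'\|_a/(\delta R)$ between $t$ and $t+1$. Together with $|r|\le1/R$, this gives
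$$\|E(\phi)-E(\phi')\|_{a-\delta}\le\frac C{\delta R}\|\phi-\phi'\|_a.\tag{13}$$
For $\chi=\mathcal SE(\phi)-\mathcal SE(\phi')$, Lemma 8 and Cauchy's estimate yield
$$\|\chi\|_{a-3\delta}+\delta\|\nabla_x\chi\|_{a-3\delta}\le\frac{C_4}{\delta^{\tau+1}R}\|\phi-\phi'\|_a.\tag{14}$$

Apply (14) once with $\delta=1/12$. It shows that $\phi^2-\phi^1$ and its gradient are at most $C\bar r/R$ on $\Omega_{1/2}$. Then apply it $j=\lfloor cR^{1/(\tau+1)}\rfloor$ times with $\delta=1/(12j)$, where $c$ is so small that the factor in (14) is at most $\frac12$. These steps are justified by induction for large $R$. Indeed, $\delta R\to\infty$, and the gradient increments after the first one sum to at most $Cj\bar r/R\le1/R$.

We obtain $\|\phi^i\|_{1/4}\le C\bar r$ for $i\le j+2$, and $\|\phi^{j+2}-\phi^{j+1}\|_{1/4}\le C2^{-j}$. By (13) with $\delta=1/16$, we have $|b^{j+2}(k)|\le C\bar r$, and the residual (12) for $i=j+2$ is at most $C2^{-j}$ on $\Omega_{1/8}$.

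Neither the recursion nor $j$ depends on the center $k$. For integer $t$, the function $\phi^i(t,\cdot)$ is determined by $r(t),\dots,r(t+i-1)$. Thus $\phi_k=\phi^{j+2}(k,\cdot)$ and $b_k=b^{j+2}(k)$ are consistently defined and satisfy the claim. ∎

*Proof of Lemma 3.* For $k_0\le k<k_1$ we have $r_k=r(k)$, where
$$r(t)=\frac{e^{\Lambda(t+1)}}{1+e^{\Lambda(t+1)}}\big(1-e^{\Lambda(t)-\Lambda(t+1)}\big).$$
Since $|\operatorname{Im}\Lambda|\le1$, we have $\operatorname{Re}e^\Lambda>0$. Hence $|r(t)|\le\min\{1,|e^{\Lambda(t+1)}|\}/R$ on the $R$-neighborhood of $[k_0,k_1]$. Lemma 9 applies and gives $|\phi_k|+|b_k|\le C/R$ and $|\phi_{k_0}|\le Ce^{-K}$.

Fix a small real neighborhood $\mathcal N=\{|z|<c,\ |u-u_h(x)|<c\}$ of $\Pi$ on which $\partial_u^2\Delta$ is uniformly positive definite and $x,f(x,u)\in D_{s_0/8}$. By Cauchy's estimate, $\Delta+\psi_k\circ f$ is strictly convex in $u$ on $\mathcal N$ for large $R$. Its minimizer there is the critical point $\hat u_k(x)$ of Lemma 6, with $|\hat u_k-u_h|\le C/R$. The minimal value is $\psi_k\circ F+Q\psi_k$. Writing $x^+=f(x,u)$ and using (11), we get on $\mathcal N$
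$$(h+\phi_k)(x)+b_k\le\tilde\ell(x,u)+r_k\lambda(x^+)+(1-r_k)(h+\phi_{k+1})(x^+)+\eta_R.\tag{15}$$
For $u=\hat u_k(x)$, the reverse inequality holds with $-\eta_R$ in place of $\eta_R$.

To make (15) global, fix $\sigma>0$ with $\{\tilde\ell\le2\sigma\}\subset\mathcal N$. Extend $\phi_k$ by zero to $\mathbb X$, and put $h^\sigma=\min\{h,\sigma\}$ and $W_k=h^\sigma+\phi_k$. We claim that, for large $R$, all feasible pairs satisfy
$$W_k(x)+b_k\le\tilde\ell(x,u)+r_k\lambda(x^+)+(1-r_k)W_{k+1}(x^+)+\eta_R.\tag{16}$$
There are three cases.

- If $\tilde\ell\le2\sigma$ and $h(x^+)\le\sigma$, then (16) follows from (15).
- If $\tilde\ell>2\sigma$, then $\tilde\ell+h^\sigma(x^+)-h^\sigma(x)>\sigma$.
- If $h(x^+)>\sigma$, then $(x,u)$ is bounded away from $\Pi$, so $\tilde\ell+h^\sigma(x^+)-h^\sigma(x)\ge\tilde\ell\ge c$.

In the last two cases, the terms in (16) containing $\phi_k$, $\phi_{k+1}$, $b_k$ or $r_k$ are bounded by $C/R$. This proves the claim.

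If $h(x)\le\sigma$ and $u=\hat u_k(x)$, then $h(x^+)\le\rho\sigma+C/R\le\sigma$. So these feedbacks leave $\{h\le\sigma\}$ invariant, and there they satisfy the reverse of (16) with $-\eta_R$.

Let $B=\sum_{k=k_0}^{k_1-1}w_kb_k$, and let $\Sigma$ be the part of the sum in (3) with $k_0\le k<k_1$. Multiply (16) by $w_k$ and sum, using $w_k(1-r_k)=w_{k+1}$ and $w_{k_1}\le e^{-K}$. For every trajectory,
$$\Sigma\ge B+w_{k_0}W_{k_0}(x_{k_0})-w_{k_1}W_{k_1}(x_{k_1})-N\eta_R\ge B-Ce^{-K}-N\eta_R.$$
The $p_k$ outside this range sum to $1-w_{k_0}+w_{k_1}\le2e^{-K}$, and $\tilde\ell\ge0$. This proves the lower bound in (4).

For the upper bound, let $h(y)\le\sigma$. Use $h$-optimal inputs before $k_0$ and from $k_1$ on, and the feedbacks $\hat u_k$ in between. The first part costs at most $h(y)-h(x_{k_0})+Ce^{-K}$. The reverse of (16) gives $\Sigma\le B+h(x_{k_0})+Ce^{-K}+N\eta_R$. The last part costs at most $Cw_{k_1}\le Ce^{-K}$. Adding the three bounds completes the proof. ∎

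### A.3 Proof of Lemmas 4 and 5

Below, all indices are restricted to those with $w_k>0$. The last of them has $r_k=1$. We set $s_{-1}=0$.

*Proof of Lemma 4.* Choose $\alpha$ with $|Z(\alpha)|=\bar Z$. Consider (6) with
$$a=\frac{\alpha m}L,\qquad g(\theta)=\frac\epsilon{2\pi L}\sin(2\pi m\cdot\theta),\qquad\epsilon=\frac{e^{-2\pi L}\nu\bar Z}{8\pi LN}.$$
This problem belongs to $\mathcal F_\omega$. Up to a constant, its MPC cost is
$$\sum_k\Big[\tfrac{w_k}2(|u_k|^2+v_k^2)-p_k\big(v_k+g(\theta_{k+1})\big)\Big].$$
Along a minimizer, let $y_k=w_k^{-1}\sum_{l\ge k}p_l\nabla g(\theta_{l+1})$, so that $|y_k|\le\epsilon<1$. The partial derivatives of the cost are $w_k(u_k-y_k)$ and $w_k(v_k-r_k-a\cdot y_k)$. The optimality conditions on the box therefore give $u_k=y_k$ and $v_k=r_k+a\cdot y_k$.

It follows that $\theta_{k+1}$ differs from $\theta_0+(k+1)\omega+as_k$ by at most $2N\epsilon$. Inserting this into $y_0$, we find that the input applied at the angle $\theta$ satisfies
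$$\epsilon\ge|u|\ge\epsilon\big(\bar Z|\cos\varphi|-4\pi LN\epsilon\big)\ge\epsilon\bar Z\big(|\cos\varphi|-\nu/2\big),\qquad\varphi=2\pi m\cdot\theta+\arg Z(\alpha).$$

Consider two consecutive closed-loop steps. If $|v|\ge\nu/(4L)$ in the first, then $|v|\ge\epsilon\bar Z\nu/2$. Otherwise $|m\cdot(u+av)|\le\nu/2$, so $\varphi$ advances modulo $2\pi$ by an angle $\varphi'$ with $\pi\nu\le|\varphi'|\le3\pi\nu\le\pi/2$. Then
$$|\cos\varphi|+|\cos(\varphi+\varphi')|\ge|\sin\varphi'|\ge2\nu,$$
and one of the two steps has $|u|\ge\epsilon\bar Z\nu/2$. In either case, the two steps contribute at least $(\epsilon\bar Z\nu)^2/8$ to $\sum\frac12(|u|^2+v^2)$. The rest of $\ell$ telescopes. Hence $J^{\rm av}_\infty\ge(\epsilon\bar Z\nu)^2/16$, which is the claim. ∎

*Proof of Lemma 5.* Let
$$\Phi(t)=\Big(\frac{\sin Lt}{Lt}\Big)^2\Big(\frac{\sin t}t\Big)^{2\lfloor2L\rfloor}.$$
This is the characteristic function of a sum of independent uniform random variables with values in $[-6L,6L]\subset[-2\pi L,2\pi L]$. Averaging $Z(\alpha)e^{-2\pi\mathrm i\alpha Ls_k}$ over the corresponding distribution of $\alpha$ gives, for every $k$,
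$$\bar Z\ge\Big|\sum_lp_l\,e^{2\pi\mathrm i(l-k)m\cdot\omega}\,\Phi(s_l-s_k)\Big|.\tag{17}$$
We have $0\le\Phi(t)\le\min\{1,(Lt)^{-2}\}$, and $\Phi(t)\ge\frac12$ for $|t|\le1/L$. Moreover,
$$e^{2|t|}\Phi(t)\le e^6(Lt)^{-2}\qquad\text{for }|t|\le L+1.\tag{18}$$
For $|t|\le3$ this is immediate. For $|t|\ge3$ it follows from $3^{-(4L-2)}\le e^{-2(L+1)}$.

Let $k^*$ be the first index with $r_{k^*}\ge A/L$. Consider any $k\le k^*$ with $s_{k-1}\le L$. For $l<k$ we have $r_l<A/L\le\frac12$, and thus $1-r_l\ge e^{-2r_l}$. Therefore $w_k\ge e^{-2L}$ and $w_l\le w_ke^{1+2(s_k-s_l)}$ for $l<k$.

Call $l$ *far* if $|s_l-s_k|\ge A/L$. We compare each term $r_l/(s_l-s_k)^2$ with an integral over $(s_{l-1},s_l]$, which has length $r_l$. For $s$ in this interval and far $l<k$, we have $A/L\le|s-s_k|\le2|s_l-s_k|$. For far $l>k$, we have $\max\{s-s_k,A/L\}\le s_l-s_k$. With (18), this gives
$$\sum_{l\text{ far}}p_l\Phi(s_l-s_k)\le\frac{e^7w_k}{L^2}\sum_{l\text{ far}}\frac{r_l}{(s_l-s_k)^2}\le\frac{e^7w_k}{L^2}\Big(\frac{4L}A+\frac{2L}A\Big)=\frac{w_k}{8L}.\tag{19}$$

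*Case 1: $s_{k^*-1}\le L$.* Take $k=k^*$. All $l<k$ are far. The terms with $l>k$ in (17) have total size at most
$$w_k\int_0^\infty\min\{1,(Lt)^{-2}\}\,dt=2w_k/L.$$
The term $l=k$ equals $p_k\ge Aw_k/L$. Hence $\bar Z\ge(A-3)w_k/L\ge e^{-2L}/(8L)$. If all positive weights are at least $e^{-L}$, then this case occurs, because $s_{k^*-1}\le-\log w_{k^*}$.

*Case 2: $s_{k^*-1}>L$.* Now $N\nu\le L^2/(24A)$, and the sequence $s_l$ crosses $[0,L]$ in steps shorter than $A/L$. The interval $[0,L]$ contains at least $L^2/(4A)$ disjoint half-open intervals of length $3A/L$. One of them contains $s_l$ for at most $4AN/L^2$ indices $l$. Choose $k$ with $s_k$ in its middle third. Then $k<k^*$ and $A/L\le s_k\le L$.

Every $l$ that is not far has $s_l$ in this interval, so $|l-k|\le4AN/L^2$. Its phase in (17) is thus at most $2\pi\nu|l-k|\le\pi/3$ in absolute value, and the exponential factor has real part at least $\frac12$. The indices $l\le k$ with $s_l>s_k-1/L$ satisfy $\sum r_l\ge1/L$, $w_l\ge w_k$ and $\Phi(s_l-s_k)\ge\frac12$. Taking real parts in (17) and using (19), we obtain
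$$\bar Z\ge\frac{w_k}{4L}-\frac{w_k}{8L}\ge\frac{e^{-2L}}{8L}.\qquad∎$$
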